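\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[algoruled,linesnumbered]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{Tight Competitive Analysis of Multiple-Processor\\ Multitask Scheduling with Parallel Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online minimization of total response time on $N\ge2$ identical machines, when each job is a set of tasks that may run at the same time. Job workloads lie in $[1,\alpha]$, non-preemptive tasks have length at most $\beta\le\alpha$, and the other tasks may be preempted and migrated. For independent tasks we show that the best competitive ratio is
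\[
\Theta\big(N\log(1+\alpha/N)+N\beta\big),
\]
uniformly in all three parameters. The upper bound is attained by a deterministic algorithm that knows $\beta$ and the lower bound on job workloads. The lower bound holds for randomized algorithms. In particular, preemptive jobs of comparable workload admit a constant ratio on any number of machines, whereas Modified SRPT has ratio $\Omega(N)$ for every $\alpha>1$. With precedence constraints inside jobs, the best ratio becomes $\Theta(N(1+\log\alpha+\beta))$, and jobs with two stages suffice for the lower bound.
\end{abstract}

\section{Introduction}
Total response time, or flow time, is a standard measure of a scheduler. For preemptive jobs that use one machine at a time, its online theory is well understood. The \emph{shortest remaining processing time} (SRPT) rule is optimal on one machine. On several machines its competitive ratio is logarithmic in the ratio $\alpha$ of the largest to the smallest job, and this order is best possible~\cite{LR}.

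Jobs in a computing cluster usually consist of many tasks, some of which cannot be interrupted, and a job ends when its last task does. Li and Shroff~\cite{LS} studied this \emph{multiple-processor multitask scheduling} problem. They measured non-preemptivity by the ratio $\beta$ of the longest non-preemptive task to the smallest job. They gave the bound $O(\log\alpha+\beta)$ for a Modified SRPT algorithm (M-SRPT), and a matching lower bound for a constant number of machines.

The purpose of dividing a job into tasks, however, is to run them simultaneously. This can shorten a job by a factor equal to the number of machines, an effect that is invisible when that number is treated as a constant. We therefore ask: \emph{how does the best competitive ratio depend on the number of machines when the tasks of a job run in parallel, and is SRPT still the right rule?}

\paragraph{Related Work.}
The closest work is~\cite{LS}. Its upper bound is stated with no dependence on the number $N$ of machines, and that paper allows the tasks of a job to run in parallel. The last step of its proof, however, bounds the total workload by the optimal response time. This is valid if a job occupies one machine at a time, and can be off by a factor of $N$ otherwise. The same step underlies the bound $2\alpha$ for work-conserving algorithms in~\cite{Li}. Proposition~\ref{prop:srpt} shows that neither bound holds for parallel tasks when $N$ is large.

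Most worst-case results for parallel jobs give the algorithm faster machines, both for speedup curves~\cite{EP} and for precedence graphs~\cite{ALLM}. Without extra speed, Im et al.~\cite{IMPT} obtain a ratio logarithmic in $\alpha$ for speedup curves $x^\gamma$ with $\gamma$ bounded away from $1$, which excludes fully parallel jobs. Berg et al.~\cite{BHMWW} consider a stochastic mixture of sequential and fully parallel jobs, and point out the conflict between finishing jobs early and keeping machines busy. For non-preemptive single-task jobs, Bunde~\cite{Bunde} settles the deterministic single-machine ratio in terms of job sizes. Geng et al.~\cite{GSYZ} show that the randomized ratio is $\Theta(\sqrt{n/N})$ for a known number $n$ of such jobs.

We borrow several ideas. Our horizon is a form of the level in McNaughton's rule~\cite{McN}, which Hong and Leung~\cite{HL} maintain online for tasks with a common deadline. Giving priority to tasks of zero laxity is standard in real-time scheduling. The volume argument of Lemma~\ref{lem:large} and the phases of Proposition~\ref{prop:alpha} follow Leonardi and Raz~\cite{LR}. Repeated random rounds, as in Proposition~\ref{prop:beta}, are also used in~\cite{GSYZ}.

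\paragraph{Contributions.}
All results hold for $N\ge2$, $\alpha\ge1$ and $0\le\beta\le\alpha$, without extra speed. Our algorithms are given $\beta$ and the lower bound on job workloads.
\begin{itemize}
\item For independent tasks we give a deterministic algorithm with competitive ratio $O(N\log(1+\alpha/N)+N\beta)$ (Theorem~\ref{thm:main}). When all tasks are preemptive, this is $O(\alpha)$ on any number of machines. M-SRPT has ratio $\Omega(N(1+\log\alpha))$ on such inputs whenever $\alpha>1$, so it can lose a factor of order $N$ against our algorithm.
\item We prove a matching lower bound for randomized algorithms that know all the parameters (Propositions~\ref{prop:alpha} and~\ref{prop:beta}). For example, the best ratio for jobs of equal workload is $\Theta(1+N\beta)$. It is bounded exactly when non-preemptive tasks are an $O(1/N)$ fraction of a job.
\item With precedence constraints inside jobs, the best ratio is $\Theta(N(1+\log\alpha+\beta))$ (Theorem~\ref{thm:dag}). A map stage followed by one reduce task already rules out a ratio independent of $N$.
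\end{itemize}

Section~\ref{sec:model} gives the model and Section~\ref{sec:chal} explains the difficulties. Section~\ref{sec:alg} contains the algorithm, its analysis and the lower bounds. Section~\ref{sec:dag} treats precedence constraints, and Section~\ref{sec:con} concludes.

\section{Model and preliminaries}\label{sec:model}
\paragraph{Model.}
There are $N\ge2$ identical machines and $n$ jobs. Job $j$ is a finite set of tasks, and is revealed in full at its release time $r_j$. Task $i$ has length $\ell_i$ and runs on at most one machine at a time. Different tasks may run simultaneously, and until Section~\ref{sec:dag} they may run in any order. A preemptive task may be interrupted and resumed on any machine. A non-preemptive task runs to completion once started.

The workload $p_j$ of job $j$ is the total length of its tasks, and its \emph{span} $L_j$ is the length of its longest task. We assume that $1\le p_j\le\alpha$ and that non-preemptive tasks have length at most $\beta$, where $0\le\beta\le\alpha$. The response time $F_j$ is the time from $r_j$ until all tasks of $j$ are finished. Let $F^*$ be the offline minimum of $\sum_jF_j$. A job or task is \emph{alive} if it is released and unfinished.

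\begin{definition}[Competitive ratio]
An online algorithm is $R$-competitive if $\E[\sum_jF_j]\le RF^*$ on every fixed instance. The expectation is over the algorithm's random choices.
\end{definition}

\begin{definition}[Work-conserving schedule]
A schedule is work-conserving if all alive tasks are running whenever some machine is idle.
\end{definition}

Let $B$ be the total time during which a given work-conserving schedule has an alive job. At each such time, either all machines are busy or the remaining span of every alive job decreases at unit rate. Hence
\begin{equation}\label{eq:basic}
\sum_jL_j\le F^*,\qquad n\le\sum_jp_j\le NF^*,\qquad B\le 2F^*.
\end{equation}

\subsection{Notations}
We write $x^+=\max\{x,0\}$ and $\log=\log_2$. Asymptotic notation hides only absolute constants. A \emph{flat job} consists of $N$ preemptive tasks of length $1/N$. Intervals of processing are closed on the left and open on the right. Ties are broken by index. Table~\ref{tab} lists the main symbols of Section~\ref{sec:alg}.

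\begin{table}[ht]
\centering
\begin{tabular}{rl}
\toprule
$q_i(t)$, $h_i(t)$ & remaining length and height of task $i$\\
$\eta$, $\Lambda$ & $\eta=\max\{\beta,1/N\}$ and $\Lambda=24\eta$\\
$W(t)$, $V(t)$ & remaining work of small jobs, and a lower bound on it\\
$D(t)$, $\sigma(t)$ & horizon, and $\sigma(t)=D(t)-t+\Lambda$\\
$t_k$, $T_k$, $\theta_k$ & start, length and threshold of epoch $k$\\
$K(t)$, $b(t)$ & number of long tasks and of quanta in progress\\
$Z(t)$ & free area\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\section{Challenges with parallel tasks}\label{sec:chal}
Let $N$ be even. Release $N/2$ single-task jobs of length $2$ at time $0$, and a flat job every $1/N$ time units during $[0,1)$. Everything can be finished by time $2$, but SRPT serves the flat jobs first and still has $N/2$ jobs at that time. A long stream of flat jobs now preserves this backlog, while the optimum holds a single job. So to obtain a ratio independent of $N$, an algorithm must have only $O(1)$ work left, over all machines together, whenever the optimum is empty.

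Serving long tasks first avoids such idle time, but has a different defect. It can leave many jobs alive with one tiny task each. We therefore give a long task absolute priority only when further delay could cause idle time. The main point of the analysis is that the capacity left over is proportional to the waiting work, and cannot collapse quickly. It is then enough to finish a constant fraction of the waiting jobs. Non-preemptive tasks add one more difficulty, since this capacity has to be committed in advance.

\section{Horizon Algorithm and Competitive Ratio Analysis}\label{sec:alg}
Put $\eta=\max\{\beta,1/N\}$ and $\Lambda=24\eta$. We describe the algorithm as if every job were announced $\eta$ time units before its release. To run it online, postpone every release by $\eta$. The shifted instance has the same optimum, and the postponement costs $n\eta\le N\eta F^*$.

Job $j$ is \emph{small} if $p_j\le N$. Otherwise it is \emph{large}, and has \emph{class} $l\ge1$ if $N2^{l-1}<p_j\le N2^l$. Tasks of small jobs are called small.

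\paragraph{The horizon.}
For a task $i$ of a small job $j$, let $e_i=r_j+\ell_i$ be its earliest possible finishing time. Define
\[
H_t(u)=N(u-t)+\sum_i(e_i-u)^+,\qquad V(t)=H_t(D(t)),
\]
where the sum is over the small tasks released by time $t$. The \emph{horizon} $D(t)\ge t$ depends only on the input, as follows. Before the first small job, $D(t)=t$. If small jobs of total workload $a$ are released at time $r$, then $D(r)$ is the largest $u$ with $H_r(u)=V(r^-)+a$. Until the next such release, $D(t)=\max\{D(r),t\}$.

The function $H_r$ is continuous and tends to infinity, and $H_r(D(r^-))\le V(r^-)+a$. So $D$ is well defined and nondecreasing. Set
\[
\sigma(t)=D(t)-t+\Lambda,\qquad \bar\sigma(t)=D(t+\eta)-t+\Lambda,\qquad h_i(t)=q_i(t)-(e_i-D(t))^+,
\]
where $q_i(t)$ is the remaining length of $i$. We call $h_i$ the \emph{height} of the small task $i$. Since $q_i(t)\ge e_i-t$, we have $0\le h_i\le q_i$. The \emph{laxity} of $i$ is
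\begin{equation}\label{eq:lax}
\sigma(t)-h_i(t)=\max\{e_i,D(t)\}+\Lambda-t-q_i(t).
\end{equation}
It is at least $\Lambda$ at release and has no downward jumps. It decreases only while $i$ waits, at rate at most one. A small task is \emph{urgent} if $h_i\ge\sigma$ and $q_i>\Lambda$.

\paragraph{Epochs.}
Time is divided into epochs $[t_k,t_{k+1})$, with $t_0=0$. The threshold $\theta_k$ is the largest of $\eta,2\eta,4\eta,\dots$ such that $24\theta_k\le\sigma(t_k)$. The length of the epoch is $T_k=8\theta_k$. As $\sigma$ decreases at rate at most one,
\begin{equation}\label{eq:sigmalow}
\sigma(t)\ge16\theta_k=2T_k\qquad\text{throughout epoch }k.
\end{equation}
During epoch $k$, an alive small task is \emph{long} if $q_i(t)>\theta_k$, and \emph{short} otherwise. Long tasks are preemptive, and urgent tasks are long. Let $K(t)$ be the number of long tasks, and define the \emph{free area}
\[
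Z(t)=N\sigma(t)-\sum_{i\text{ long}}h_i(t).
\]
The small jobs alive at $t_k$ are split into three sets. The set $\mathcal Y_k$ contains those with $r_j+L_j>D(t_k)$. Of the others, those with a long task form $\mathcal L_k$, and the rest form $\mathcal S_k$. From $t_k$ on, every task of a job in $\mathcal L_k\cup\mathcal S_k$ has $h_i=q_i$.

\paragraph{Quanta.}
Short tasks and tasks of large jobs are served in \emph{quanta}. A quantum is an uninterrupted run of length $\min\{\eta,q_i\}$, so a non-preemptive task needs just one. The only exception is that a quantum is cut off if its task becomes long at the start of an epoch. A task is \emph{eligible} if it is alive, is not long, and is not in a quantum. The \emph{uncommitted work} of a job is its remaining work outside the quanta in progress. Let $b$ be the number of quanta in progress, and $b(t)$ its value after the decisions at time $t$.

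\begin{algorithm}[ht]
\caption{Horizon algorithm, at time $t$ in epoch $k$}\label{alg}
List the jobs of $\mathcal S_k$ first, by nondecreasing uncommitted work at the start of the epoch. Then list the other small jobs, and then the large jobs by increasing class and release time.\;
While $t\le t_{k+1}-\eta$, some short task is eligible, and $2b\,\bar\sigma(t)\le Z(t)$, start a quantum for the first eligible task in the list.\;
While some task is eligible and $b+K(t)<N$, start a quantum for the first eligible task in the list.\;
Run long tasks on the other $N-b$ machines. Take urgent tasks first. Then take those of $\mathcal L_k$, job by job, in nondecreasing order of the job's current number of non-urgent long tasks. Then take the rest.\;
\end{algorithm}

Line 2 always finds a machine, because $Z\le N\bar\sigma$ forces $b\le N/2$. Lines 3 and 4 make the schedule work-conserving. The schedule changes only finitely often. Indeed, every quantum lasts $\eta$, finishes a task, or ends with an epoch. A task turns short at most once within an epoch, and by \eqref{eq:lax} it turns urgent at most once between releases.

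\subsection{Performance Analysis}
\begin{theorem}\label{thm:main}
For jobs with independent tasks, Algorithm~\ref{alg} has competitive ratio
\[
O\big(N\log(1+\alpha/N)+N\beta\big).
\]
\end{theorem}

We first show that the work on small jobs stays close to the minimum possible. We then show that a constant fraction of these jobs make progress in each epoch, unless the epoch length grows. Large jobs are treated last, and Appendix~\ref{app} adds up the estimates. Let $W^\pi(t)$ be the remaining work of small jobs under a schedule $\pi$, and $W(t)$ that under Algorithm~\ref{alg}.

\begin{lemma}\label{lem:V}
At each release, $V$ jumps by the small workload released. Otherwise it decreases at rate at most $N$. Moreover, $V(t)\le W^\pi(t)$ for every schedule $\pi$.
\end{lemma}
\begin{proof}
The jumps are given by the definition. At a release $r$, maximality of $D(r)$ means that $H_r$ has positive right derivative there. So fewer than $N$ released small tasks have $e_i>D(r)$, and this persists until the next release. Thus $V$ decreases at rate $N$ while $D(t)>t$, and at a smaller rate while $D(t)=t$.

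The function $W^\pi-V$ is continuous, and is nondecreasing while $D(t)>t$. When $D(t)=t$, we have $V(t)=\sum_i(e_i-t)^+\le W^\pi(t)$. The last claim follows.
\end{proof}

Let $z(t)=\max\{b(t),N-K(t)\}$ be the number of machines that are not running long tasks. Summing the heights gives $\sum_ih_i=W-V+N(\sigma-\Lambda)$, and so
\begin{equation}\label{eq:Z}
Z=N\Lambda-(W-V)+\sum_{i\text{ short}}h_i.
\end{equation}
The difference $W-V$ is continuous. By Lemma~\ref{lem:V}, it grows no faster than the number of machines not running small tasks. Within an epoch, the last sum has no downward jumps, and it falls no faster than the number of running short tasks. Therefore
\begin{equation}\label{eq:drift}
Z(t)\ge Z(u)-\int_u^tz(v)\,dv\qquad\text{for }u\le t\text{ in the same epoch}.
\end{equation}

\begin{lemma}\label{lem:inv}
At every time $t$, all small tasks satisfy $h_i(t)\le\sigma(t)$, all urgent tasks are running, and
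\begin{equation}\label{eq:Zpos}
Z(t)>\sum_{i\text{ short}}h_i(t)\ge0.
\end{equation}
In addition, at least one of the following holds.
\begin{itemize}
\item[(A)] $N-b(t)>\sum_{i\text{ long}}h_i(t)/\sigma(t)-1$.
\item[(B)] For some $u\in(t-\eta,t]$, we have $N-b(t)\ge K(u)$, and every task urgent at $t$ is long at $u$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $h_i\le\sigma$ holds for all small tasks on $[0,t]$. We derive the other statements at $t$, and then extend the hypothesis beyond $t$.

\emph{Step 1: the remaining work.} Let $Q$ be the total remaining duration of the quanta of large jobs. Consider a time in $[0,t]$ at which a machine is idle or such a quantum starts. All alive small tasks are then running, and their number $m$ is at most $N-1$. Hence
\[
W-V\le m\sigma-N(\sigma-\Lambda)\le m\Lambda,\qquad Q\le(N-m)\eta,
\]
and $W-V+Q\le(N-1)\Lambda+\eta$. At all other times, every machine is reducing $W+Q$, so $W-V+Q$ does not increase. Thus $W(t)-V(t)<N\Lambda$, and \eqref{eq:Z} gives \eqref{eq:Zpos}.

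\emph{Step 2: the alternatives.} Statement (A) is equivalent to $Z(t)>(b(t)-1)\sigma(t)$, so it holds if $b(t)\le1$. Otherwise, let $s\in(t-\eta,t]$ be the last time at which a quantum started. Then $b$ is nonincreasing on $[s,t]$.

Suppose first that $b(u)+K(u)\le N$ for some $u\in[s,t]$. Then $N-b(t)\ge K(u)$. A task that is urgent at $t$ has lost laxity at least $\Lambda$, so it was released before $u$. It satisfies $q_i(u)\ge\sigma(t)\ge\sigma(u)-\eta$, so it is long at $u$ by \eqref{eq:sigmalow}. This is (B).

Suppose instead that $b+K>N$ on all of $[s,t]$. Then the last quantum at $s$ was started by line 2. In particular $s$ and $t$ lie in the same epoch. Also $z=b\le b(s)$ on $[s,t]$. Using \eqref{eq:drift}, $b(s)\ge2$ and $\bar\sigma(s)\ge\sigma(t)\ge24\eta$, we get
\[
Z(t)\ge2(b(s)-1)\bar\sigma(s)-\eta\,b(s)>(b(s)-1)\sigma(t).
\]
This gives (A).

\emph{Step 3: the urgent tasks.} Each urgent task contributes one to the sum in (A). So under either alternative there are at most $N-b(t)$ urgent tasks, and line 4 runs them all. Every other small task has positive laxity or satisfies $h_i\le q_i\le\Lambda\le\sigma$. Hence the hypothesis remains true on an interval to the right of $t$. It holds initially, and it passes to limits from the left because laxity has no downward jumps. It therefore holds at all times.
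\end{proof}

The next lemma says that the free area survives an epoch, even if the short work that accounted for it has been processed. Let $P_k$ be the total uncommitted work of $\mathcal S_k$ at the start of epoch $k$.

\begin{lemma}\label{lem:stable}
Throughout epoch $k$, $Z(t)\ge P_k/2-T_k$.
\end{lemma}
\begin{proof}
Let $s$ be the first time in the epoch at which a quantum starts. Up to and including $s$, or throughout the epoch if there is no such time, \eqref{eq:Zpos} gives $Z\ge P_k$. Now let $t>s$ and $M=\sup_{[s,t]}Z\ge P_k$.

Fix $u\in[s,t]$. Since all heights are at most $\sigma$, \eqref{eq:sigmalow} gives
\[
N-K(u)\le Z(u)/\sigma(u)\le M/(2T_k).
\]
Let $v\in[s,u]$ be the last time up to $u$ at which a quantum started. By lines 2 and 3,
\[
b(u)\le b(v)\le\max\Big\{N-K(v),\,1+\frac{Z(v)}{2\bar\sigma(v)}\Big\}\le1+\frac M{2T_k}.
\]
So $z\le1+M/(2T_k)$ on $[s,t]$. By \eqref{eq:drift}, $Z(t)\ge Z(u)-T_k-M/2$ for all $u\in[s,t]$. Take the supremum over $u$.
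\end{proof}

Call epoch $k$ \emph{calm} if $T_{k+1}\le T_k$. In that case $\sigma(t_{k+1})<48\theta_{k+1}\le6T_k$. Since $D$ is nondecreasing, a calm epoch satisfies
\begin{equation}\label{eq:calm}
\sigma\le7T_k\ \text{ on }[t_k,t_{k+1}),\qquad\bar\sigma\le7T_k\ \text{ on }[t_k,t_{k+1}-\eta].
\end{equation}

\begin{lemma}\label{lem:short}
If epoch $k$ is calm, at least $\lfloor|\mathcal S_k|/60\rfloor$ jobs of $\mathcal S_k$ finish by time $t_{k+1}$.
\end{lemma}
\begin{proof}
Let $S$ consist of the first $\lfloor|\mathcal S_k|/60\rfloor$ jobs in the list. Their uncommitted work at the start of the epoch is at most $P_k/60$. Suppose that one of their tasks, $i$, is unfinished at $t_{k+1}$.

Call $t\in[t_k+\eta,t_{k+1}-\eta]$ \emph{good} if $i$ does not run during $(t-\eta,t]$. Each quantum of $i$ started in $[t_k,t_{k+1}-\eta]$ has full length $\eta$, and excludes a set of measure at most $2\eta$. A quantum inherited from the previous epoch excludes at most its remaining duration. So the excluded measure is at most $2q_i(t_k)\le2\theta_k$, and the good times have measure at least $T_k-2\eta-2\theta_k\ge T_k/2$.

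At a good time $i$ remains eligible, so line 2 has stopped with $2b\bar\sigma>Z>0$. Hence $b\ge1$. By \eqref{eq:calm} and Lemma~\ref{lem:stable},
\[
15T_k\,b(t)>Z(t)+T_k\ge P_k/2.
\]
Every quantum in progress at a good time started within the epoch while $i$ was eligible. It therefore processes initially uncommitted work of $S$. The good times thus supply more than $(T_k/2)\cdot P_k/(30T_k)=P_k/60$ of this work, a contradiction.
\end{proof}

Let $\Delta_k$ be the total decrease in the remaining spans of the jobs of $\mathcal L_k$ during epoch $k$. Let $x_k$ be the number of these jobs whose remaining span at $t_{k+1}$ is at most $\theta_k$.

\begin{lemma}\label{lem:long}
If epoch $k$ is calm, then $|\mathcal L_k|\,T_k\le(x_k+56)T_k+64\Delta_k$.
\end{lemma}
\begin{proof}
Put $J=|\mathcal L_k|-x_k$ and fix $t\in[t_k+\eta,t_{k+1})$. At least $J$ jobs of $\mathcal L_k$ have a long task at $t$. We claim that at least $\lfloor J/56\rfloor$ such jobs have all their long tasks running.

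Under alternative (B) of Lemma~\ref{lem:inv}, the time $u$ lies in epoch $k$. All urgent tasks and all long tasks of $\mathcal L_k$ were long at $u$, so they all run at $t$.

Under (A), let $K'$ be the number of non-urgent long tasks of $\mathcal L_k$. By \eqref{eq:calm}, each has height greater than $\theta_k\ge\sigma(t)/56$. After the urgent tasks are placed, more than $K'/56-1$ machines remain, hence at least $\lfloor K'/56\rfloor$. Among the jobs of $\mathcal L_k$ with a long task, the first $\lfloor J/56\rfloor$ in the order of line 4 have at most $\lfloor K'/56\rfloor$ non-urgent long tasks in total. This proves the claim.

The remaining span of each such job decreases at unit rate. Thus $\Delta_k\ge\frac78T_k\lfloor J/56\rfloor$, which gives $JT_k\le64\Delta_k+56T_k$.
\end{proof}

Large jobs need only a volume argument. We state it for a general threshold $A$, since it is used again in Section~\ref{sec:dag}. Algorithm~\ref{alg} meets its hypotheses with $A=N$.

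\begin{lemma}\label{lem:large}
Let $0<A<\alpha$ and $m=\lceil\log(\alpha/A)\rceil$. Give job $j$ class $0$ if $p_j\le A$, and class $l\ge1$ if $A2^{l-1}<p_j\le A2^l$. Order the jobs by class and then by release time. Suppose that a work-conserving schedule serves jobs of positive class only in quanta. Suppose also that, whenever such a quantum starts, all alive tasks of earlier jobs in the order are running. Then the jobs of positive class have total response time at most $\big(2+4N(m+1+\eta/A)\big)F^*$.
\end{lemma}
\begin{proof}
Let $W_l$ and $W_l^*$ be the remaining work in classes at most $l$, under the schedule and under the optimum. Let $Q_l$ be the remaining duration of the quanta of higher classes. When a machine is idle or such a quantum starts, every alive job of class at most $l$ occupies a machine. Then $W_l+Q_l\le N(A2^{\min\{l,m\}}+\eta)$. At other times all machines reduce $W_l+Q_l$, so $W_l+Q_l-W_l^*$ does not increase. Hence
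\[
W_l\le W_l^*+N(A2^{\min\{l,m\}}+\eta)\qquad\text{for all }l\ge0.
\]
A job of class $l$ with remaining work $w$ contributes $2w/(A2^l)$ to $\sum_{l\ge0}W_l/(A2^l)$. This contribution is at most $2$, and exceeds $1$ for an unstarted job of positive class. So the number of these unstarted jobs is at most $2n^*(t)+N(m+2+2\eta/A)$, where $n^*(t)$ counts the alive jobs of the optimum.

Each positive class has at most $N$ started and unfinished jobs, because all of them were running when the last of them in the order began its first quantum. Add these $Nm$ jobs, integrate over the time when a job is alive, and use \eqref{eq:basic}.
\end{proof}

\subsection{Competitive ratio lower bound}
For a given algorithm, let $\Psi(t)$ be the sum over alive jobs of remaining work divided by workload. Let $G(t)$ be the total remaining length of the non-preemptive tasks started before $t$.

\begin{lemma}\label{lem:stream}
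Consider an instance whose jobs are all released before time $t$. Suppose that some schedule has at most $m$ alive jobs at $t$ and no non-preemptive task in progress. Then every $R$-competitive algorithm satisfies $\E\Psi(t)\le R(m+1)$ and $\E G(t)\le R(m+1)$.
\end{lemma}
\begin{proof}
From time $t$, release a flat job every $1/N$ time units for a duration $M$. The optimum is at most $(m+1)M$ plus a term independent of $M$.

By time $t+u$, where $u<M$, at least $Nu$ new jobs have arrived and at most $Nu$ further work has been done. A unit of work lowers $\Psi$ by at most one, so the algorithm has at least $\Psi(t)$ alive jobs. If $u\ge\beta$, then $G(t)$ of this work went to old tasks, so at least $G(t)$ flat jobs are alive. Take expectations and let $M\to\infty$.
\end{proof}

\begin{proposition}\label{prop:alpha}
Every randomized algorithm has competitive ratio $\Omega(N\log(1+\alpha/N))$, even if all tasks are preemptive.
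\end{proposition}
\begin{proof}
Let $m=\lfloor N/2\rfloor$. A \emph{phase} of length $\lambda\ge1$ begins with the release of $m$ single-task jobs of length $\lambda$. From its beginning, $\lfloor N\lambda/2\rfloor$ flat jobs are also released, at spacing $1/N$. These can fill all machines for a time $\tau=\lfloor N\lambda/2\rfloor/N\in[\lambda/4,\lambda/2]$.

An offline schedule can finish the flat jobs within the first $\tau$ time units. Alternatively, it can finish everything by the end of the phase, by keeping the flat jobs on $N-m$ machines. We concatenate $d$ phases, of lengths $\alpha,\alpha/9,\alpha/9^2,\dots$.

Fix a phase and an $R$-competitive algorithm. Let $y$ be the work done on the single-task jobs of the phase during its first $\tau$ time units. At that point at least $y$ flat work is unfinished. Lemma~\ref{lem:stream} gives $\E y\le R(m+1)\le2Rm$.

The later phases last at most $\lambda/8$ in total. At the end of the instance, these $m$ jobs therefore have at least $m\tau-y-m\lambda/8\ge m\lambda/8-y$ work left. The offline schedule is then empty, so Lemma~\ref{lem:stream} yields
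\begin{equation}\label{eq:phases}
R\ge\sum_{\text{phases}}\Big(\frac m8-\frac{\E y}\lambda\Big).
\end{equation}
Use exactly the lengths $\lambda\ge32R$, possibly none. Each term is at least $m/16$, so $d\le48R/N$. Also $\alpha<32R\cdot9^d$. Hence $1+\alpha/N\le(1+32R/N)\,9^{48R/N}$, and taking logarithms proves the claim.
\end{proof}

On preemptive inputs, M-SRPT assigns machines to tasks in increasing order of the remaining workload of their jobs.

\begin{proposition}\label{prop:srpt}
For every $\alpha>1$, the competitive ratio of M-SRPT is at least $\frac18\lfloor N/2\rfloor\lceil\log_9\alpha\rceil$, even if all tasks are preemptive.
\end{proposition}
\begin{proof}
Use the $\lceil\log_9\alpha\rceil$ phases with $\lambda>1$. During the first $\tau$ time units of a phase, the latest flat job has $N$ alive tasks and remaining workload at most $1<\lambda$. So $y=0$ in \eqref{eq:phases}.
\end{proof}

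\begin{proposition}\label{prop:beta}
For every $\alpha\ge\max\{1,\beta\}$, every randomized algorithm has competitive ratio at least $N\beta/360$.
\end{proposition}
\begin{proof}
We use non-preemptive tasks of lengths $2u$ and $4u$, called $2$-tasks and $4$-tasks. They are released in batches of $N_1$ and $N_2$ respectively.
\begin{itemize}
\item If $\beta\ge2$, take $u=\beta/4$, $N_1=N$ and $N_2=\lfloor N/2\rfloor$. Each task is a job.
\item If $0<\beta<2$, take $k=\lceil1/\beta\rceil$, $u=1/(4k)$, $N_2=k\lfloor N/(2k)\rfloor$ and $N_1=2N_2$. Each batch is divided into jobs of workload exactly one. We may assume $N\ge20k$, since otherwise $N\beta<60$ and the claim is trivial. Then $N_1\ge0.9N$.
\end{itemize}
In both cases $\beta/12\le u\le\beta/4$, $\lceil N_1/2\rceil+N_2\le N$ and $N_1+\frac54N_2\ge\frac{17}{12}N$.

The input is a sequence of independent rounds, and times below are relative to the start of a round. A batch of $2$-tasks arrives at time $0$. With probability $3/4$ the round ends at $2u$. Otherwise it is \emph{extended}: a batch of $4$-tasks arrives at $u$, and the round ends at $5u$. An offline schedule is empty at the end of every round, since in an extended round it can run the $2$-tasks in pairs. By Lemma~\ref{lem:stream}, applied to each realization of the input, an $R$-competitive algorithm has $\E\Psi\le R$ and $\E G\le R$ at the end of every round.

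Give each $2$-task weight $1$ and each $4$-task weight $5$. The expected weight released in a round is at least $17N/12$. A task started in a round \emph{overruns} if at least $u$ of it remains when the round ends. The expected weight of these tasks is at most $5R/u$.

Now fix a machine, and condition on the history before time $u$ of the round. We bound the weight of the tasks that it starts in this round and that do not overrun. Their total length is less than $6u$.
\begin{itemize}
\item If the machine started a $2$-task in $[0,u)$, the weight is at most $2$ in an extended round and at most $1$ otherwise.
\item If it did not, the weight is at most $5$ in an extended round and is $0$ otherwise.
\end{itemize}
In both cases the conditional expectation is at most $5/4$.

So the expected weight of unstarted tasks grows by at least $N/6-5R/u$ per round. This weight is at most $5\alpha\Psi/(4u)$, whose expectation stays bounded. Hence $R\ge Nu/30\ge N\beta/360$.
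\end{proof}

Together, Propositions~\ref{prop:alpha} and~\ref{prop:beta} match Theorem~\ref{thm:main} for all values of the parameters.

\section{Beyond Independent Tasks}\label{sec:dag}
Now let each job carry acyclic precedence constraints among its tasks, revealed at its release. An alive task is \emph{ready} if its predecessors are finished.

\begin{theorem}\label{thm:dag}
With precedence constraints inside jobs, the best competitive ratio, deterministic or randomized, is $\Theta(N(1+\log\alpha+\beta))$. The lower bound holds for jobs made of independent tasks, optionally followed by one final task.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Let $L_j$ be the largest total length of a chain in job $j$. Replace ``alive tasks'' by ``ready tasks'' in the definition of work conservation and in Lemma~\ref{lem:large}. Every alive job has a ready task, so the proofs of \eqref{eq:basic} and of that lemma are unchanged. Take $A=1/2$, so that class $0$ is empty. Whenever a machine is free, start a quantum for the first waiting ready task in the order of the lemma. The ratio is $O(N(1+\log\alpha+\beta))$.

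\emph{Lower bound.} By Propositions~\ref{prop:alpha} and~\ref{prop:beta}, it suffices to prove $\Omega(N(1+\log\alpha))$ for $N\ge224$. We use preemptive tasks and two kinds of job, both of workload $10$. A \emph{staged} job has eight map tasks of length $1$, followed by a reduce task of length $2$. A \emph{plain} job has five independent tasks of length $2$.

A round starts with $c=\lfloor N/8\rfloor$ staged jobs and $\lfloor N/10\rfloor$ plain jobs. The latter have $a$ tasks in total, where $N/2-5\le a\le N/2$. There are two equally likely continuations.
\begin{enumerate}
\item The round ends at time $3$. An offline schedule runs the map tasks in $[0,1)$ and all other tasks in $[1,3)$.
\item Another $\lfloor(N-c)/5\rfloor$ plain jobs arrive at time $2$, and the round ends at time $4$. An offline schedule runs the first plain jobs and the map tasks in $[0,2)$, and the rest in $[2,4)$.
\end{enumerate}
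Let $x$ be the work that the algorithm does on the plain jobs of the round in $[0,1)$. It is independent of the continuation.

Suppose that $x>N/8$. At time $17/16$ the remaining map work is at least $8c-17N/16+x\ge N/16-7\ge N/32$. So at least $N/256$ reduce tasks have not started. In the first continuation, each of them has at least $1/16$ left at the end.

Suppose that $x\le N/8$. In the second continuation, the work left at the end is at least
\[
(a-x)+2(N-c-4)-2N\ge N/8-13\ge N/16.
\]
Thus, with probability at least $1/2$, the jobs of the round have at least $2^{-12}N$ work left when it ends.

Concatenate independent rounds, scaling round $l$ by $u_l=\alpha2^{-16l}/10$ for $0\le l\le(\log\alpha)/16$. All workloads then lie in $[1,\alpha]$. The rounds after round $l$ last at most $2^{-13}u_l$ in total. So, with probability at least $1/2$, round $l$ contributes at least $2^{-13}N/10$ to the final value of $\Psi$. The offline schedule ends empty, and Lemma~\ref{lem:stream} gives $R=\Omega(N(1+\log\alpha))$.
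\end{proof}

\section{Conclusion}\label{sec:con}
We determined the competitive ratio of multitask scheduling with parallel tasks, up to absolute constants, for every number $N\ge2$ of machines. SRPT can lose a factor of order $N$ in this model. For independent preemptive tasks and comparable workloads the loss can be avoided. It is unavoidable if non-preemptive tasks can be as long as a constant fraction of a job, or if jobs can have two stages. Algorithm~\ref{alg} uses $\beta$ and the lower bound on job workloads, and we leave open whether the same ratio can be attained without them.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app}
\begin{proof}
Let $F_{\rm s}$ be the total response time of the small jobs. Let $n_k$ be the number of small jobs alive at $t_k$, and $c_k$ the number of these that finish by $t_{k+1}$. Let $B_k$ be the time in epoch $k$ during which some job is alive. The schedule is work-conserving, so all sums below are finite.

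\paragraph{Summing over epochs.}
If $n_k>0$, then either $c_k\ge1$ or $B_k=T_k$, so $T_k\le c_kT_k+B_k$. In a calm epoch, Lemma~\ref{lem:short} gives $|\mathcal S_k|\le60c_k+60$. Together with Lemma~\ref{lem:long}, this yields
\[
n_kT_k\le176\,c_kT_k+E_k,\qquad\text{where }E_k=(|\mathcal Y_k|+x_k)T_k+64\Delta_k+116B_k.
\]
In any other epoch $T_{k+1}\ge2T_k$, and so $n_kT_k\le c_kT_k+\frac12n_{k+1}T_{k+1}$.

We now bound $\sum_kE_k$ term by term.
\begin{itemize}
\item If $j\in\mathcal Y_k$, then $r_j+L_j+\Lambda>t_k+\sigma(t_k)\ge t_{k+1}$, so epoch $k$ lies in $[r_j,r_j+L_j+\Lambda]$. Hence $\sum_k|\mathcal Y_k|T_k\le\sum_jL_j+n\Lambda$.
\item Job $j$ is counted in $x_k$ at most once for each value of the threshold, and only for values below $L_j$. These values form a geometric sequence, so $\sum_kx_kT_k\le16\sum_jL_j$.
\item Finally, $\sum_k\Delta_k\le\sum_jL_j$ and $\sum_kB_k=B$.
\end{itemize}
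By \eqref{eq:basic}, $\sum_kE_k=O(F^*+n\eta)$. Summing over all epochs and absorbing $\frac12\sum_kn_{k+1}T_{k+1}$ into the left side gives
\begin{equation}\label{eq:sum}
\sum_kn_kT_k\le352\sum_kc_kT_k+O(F^*+n\eta).
\end{equation}

\paragraph{Arrivals within an epoch.}
Call an epoch \emph{minimal} if $\theta_k=\eta$. In any other epoch $\Lambda\le12\theta_k$, so \eqref{eq:sigmalow} gives
\begin{equation}\label{eq:Vlow}
V(t)\ge N(\sigma(t)-\Lambda)\ge NT_k/2.
\end{equation}
Every job has workload at least one. By Lemma~\ref{lem:V}, the number of small jobs released in $(t_k,t]$ during such an epoch is therefore at most $V(t)+NT_k\le3V(t)$. A job released in a minimal epoch spends at most $8\eta$ in that epoch. Thus
\begin{equation}\label{eq:arr}
F_{\rm s}\le\sum_kn_kT_k+3\int_0^\infty V\,dt+8n\eta.
\end{equation}

\paragraph{Completions.}
Each job is counted in at most one $c_k$. Minimal epochs contribute at most $8n\eta$ to $\sum_kc_kT_k$. Jobs with $F_j\ge704T_k$ contribute at most $F_{\rm s}/704$. Any other job counted in $c_k$ is processed entirely within $[t_k-704T_k,t_{k+1}]$, so there are at most $705NT_k$ such jobs. By \eqref{eq:Vlow},
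\begin{equation}\label{eq:comp}
\sum_kc_kT_k\le8n\eta+\frac{F_{\rm s}}{704}+1410\int_0^\infty V\,dt.
\end{equation}

\paragraph{The total.}
Combining \eqref{eq:sum}, \eqref{eq:arr} and \eqref{eq:comp}, we obtain
\[
F_{\rm s}\le\frac12F_{\rm s}+O\Big(F^*+n\eta+\int_0^\infty V\,dt\Big).
\]
A small job has workload at most $\min\{\alpha,N\}$, so Lemma~\ref{lem:V} gives $\int V\,dt\le\min\{\alpha,N\}F^*$. Also $n\eta\le(1+N\beta)F^*$, which covers the postponement of releases as well. Therefore
\[
F_{\rm s}=O\big(\min\{\alpha,N\}+N\beta\big)F^*.
\]
Large jobs exist only if $\alpha>N$. By Lemma~\ref{lem:large} with $A=N$, they contribute $O(N\log(1+\alpha/N)+\eta)F^*$. Since $\min\{\alpha,N\}\le N\log(1+\alpha/N)$, the theorem follows.
\end{proof}

\end{document}
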